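# Can Efficient Selection Guarantee More Welfare than Representation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Citizens' assemblies are selected by matching demographic shares, but an algorithm could instead aim at social welfare directly. We determine what this can achieve in the worst case when the pool of volunteers contains a nearly perfect panel. We assume additive utilities, $p$-mean welfare with $-\infty<p<1$ (and utilities bounded away from zero if $p\le0$), and a sufficiently large constant number of seats per feature value. For any fixed number of features, a semidefinite program nearly attains the known error bound for representing all *pairs* of features, even when such representation is infeasible. Given the recent Unique Games Theorem and $\mathrm{NP}\ne\mathrm{RP}$, no smaller bound is attainable in polynomial time for every number of features, even if volunteers may be weighted arbitrarily. If the nearly perfect panel also represents all $m$-tuples of features, where $m\ge3$, the threshold is exactly the known bound for $m$-tuples.

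## 1 Introduction

A *citizens' assembly* deliberates on behalf of a population, so it should evaluate policies as that population would. The organizer who selects its members faces three constraints.

- *Unknown preferences:* Demographic features are observed, but utilities are not.
- *Self-selection:* Members come from a pool of volunteers, which may differ greatly from the population.
- *Limited computation:* There are exponentially many panels, and exponentially many ways for an issue to divide the population.

In practice, organizers match the population's share of each feature value. De Raaij, Procaccia and Psomas [16] gave this practice a welfare justification. They call a panel *$m$-representative* if it matches the shares of all intersections of up to $m$ features, and they show that such a panel misjudges the welfare of any alternative by at most a constant $\varepsilon_m$. For Nash welfare and utilities in $[1/5,1]$, their tight bounds are $\varepsilon_1\approx0.155$ and $\varepsilon_2\approx0.039$. They recommend moving from single features to pairs.

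These bounds describe the *worst* representative panel. The pool may contain a far better one, and it may also contain an excellent panel but no 2-representative one. If welfare is the goal, it is therefore unclear why selection should be based on representation at all. This leads to our question:

> *If the pool contains a panel that judges every alternative almost exactly as the population does, how good a panel can an efficient algorithm find?*

**Our approach and results.** We use the model of [16]. Utilities are additive over features and lie in $[u_{\min},1]$, and welfare is their $p$-mean. We assume $-\infty<p<1$, and $u_{\min}>0$ if $p\le 0$. The number of features is a constant, the total number $d$ of feature values may grow, and the number of seats is at least a large constant times $d$.

In Section 3, we show that error close to $\varepsilon_2$ is attainable in polynomial time whenever the pool contains a nearly perfect panel. The pool need not contain a 2-representative panel, or even a 1-representative one. The algorithm needs $O(d)$ seats, whereas 2-representation can require $\Omega(d^2)$. It also accommodates any linear fairness constraints that are compatible with nearly perfect accuracy.

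In Section 4, we prove our main result: *the constant $\varepsilon_2$ is optimal.* Given the Unique Games Theorem [15] and $\mathrm{NP}\neq\mathrm{RP}$, every smaller constant is unattainable for some fixed number of features. This holds even if the algorithm sees the entire population, chooses the panel size, and gives members unequal weights. Moreover, if the nearly perfect panel is promised to be $m$-representative, the threshold is exactly

$$\varepsilon_{\max\{m,2\}}.$$

For $m\ge2$, then, the best efficient algorithm has the same worst-case guarantee as an arbitrary $m$-representative panel. The bounds of [16] were derived for one selection principle, but they turn out to be the limits of all efficient selection methods.

In Section 5, we extend this conclusion beyond welfare, for panels of the prescribed size. Under the same assumptions, a fixed kind of disagreement between panel and population can be efficiently ruled out if and only if representation of order $\max\{m,2\}$ rules it out.

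**Related work.** Algorithms for selecting assemblies typically take quotas as given and optimize fairness or randomness subject to them [4, 6]; others correct for estimated participation rates [7]. Meeting quotas exactly is NP-hard [6], but that difficulty disappears when fractional weights are allowed, and ours does not. Brustle et al. [5] bound the panel size needed for good decisions under uniform sampling from the whole population. The closest work is [16], from which we take the model and the bounds $\varepsilon_m$.

The special role of pairs has a precedent in constraint satisfaction [2, 3, 17]. In particular, Austrin and Håstad [2] characterize useless predicates by pairwise independence. We use standard tools from that literature: unique games [8, 9, 10], the invariance principle [11, 12], and the approximation of the cut norm [1]. These tools are suited to *evaluating* a given panel. Hardness of evaluation does not imply hardness of *selection*, since an algorithm could find a good panel without being able to verify it. Our construction bridges this gap, with the help of an elimination argument in the style of work on selective and membership-comparable sets [14, 18].

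## 2 Preliminaries

There are $F\ge2$ features. Feature $f$ takes values in a finite set $V_f$, and $d=\sum_f|V_f|$. A *type* is a tuple $y\in\prod_fV_f$. The *population* is a finite multiset of types, with distribution $\mathcal P$. The *pool* $N$ is a sub-multiset of the population. An *instance* lists the population, the pool, and a panel size $k\le|N|$.

**Panels and representation.** A *panel* consists of $k$ members of the pool. A *weighted panel* is any probability distribution on the pool, so panels of every size are special cases. We identify either object with the distribution $\mathcal C$ that it induces on types.

**Definition 1.** A *box of order $r$* is a set $B=\prod_fB_f$, where $B_f\subseteq V_f$ and $B_f\neq V_f$ for at most $r$ features. Let
$$\Delta_r(\mathcal C,\mathcal P)=\max\{|\mathcal C(B)-\mathcal P(B)|: B\text{ is a box of order }r\}.$$
We call $\mathcal C$ *$m$-representative* if $\Delta_m(\mathcal C,\mathcal P)=0$, that is, if $\mathcal C$ and $\mathcal P$ have the same marginal on every set of at most $m$ features. We then say that they have the same *$m$-way marginals*.

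Every panel is 0-representative.

**Alternatives and welfare.** Throughout, fix $u_{\min}\in[0,1)$ and a real $p<1$, with $u_{\min}>0$ if $p\le0$. An *alternative* $a$ assigns a benefit $a(f,v)\ge0$ to each feature value. The utility of type $y$ is $a(y)=\sum_fa(f,y_f)$, and it must lie in $[u_{\min},1]$ for every member of the population.

Let $g(x)=x^p/p$, or $g(x)=\ln x$ if $p=0$. The $p$-mean of a distribution $\alpha$ on $[u_{\min},1]$ is $W(\alpha)=g^{-1}(\mathbb E_\alpha g)$. Put $M=g(1)-g(u_{\min})$. Since $g'\ge1$, the function $g^{-1}$ is increasing and 1-Lipschitz. Hence
$$|W(\alpha)-W(\beta)|\le|\mathbb E_\alpha g-\mathbb E_\beta g|\le M\cdot\mathrm{TV}(\alpha,\beta),\tag{1}$$
where TV is total variation distance.

We write $W_{\mathcal C}(a)$ for the $p$-mean of $a(y)$ under $y\sim\mathcal C$. Because utilities are unknown at selection time, the *error* of $\mathcal C$ ranges over all alternatives:
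$$\operatorname{err}(\mathcal C)=\sup_a|W_{\mathcal C}(a)-W_{\mathcal P}(a)|.$$
The error governs the quality of decisions [16, Theorems 4 and 5]. If it is at most $\varepsilon$, the panel's best alternative is within $2\varepsilon$ of optimal for the population. If it exceeds $\varepsilon$, there are two alternatives of which the panel prefers one that is worse by more than $\varepsilon$.

**The representation bound.** Define
$$\varepsilon_m=\sup\{W(\beta)-W(\alpha):\ \alpha,\beta\text{ are distributions on }[u_{\min},1]\text{ with the same first }m\text{ moments}\}.$$
This is the bound on the error of $m$-representative panels in [16, Lemmas 13–15]. For $m=1,2$, it is the constant in Theorems 8 and 9 of that paper.

**Example 2.** Take three binary features. Let $\mu$ be uniform on $\{000,011,101,110\}$ and $\nu$ be uniform on $\{100,010,001,111\}$. These distributions have the same 2-way marginals. Give a type with $i$ ones utility $1/5+4i/15$. Nash welfare ($p=0$) is about $0.5299$ under $\mu$ and $0.5646$ under $\nu$. The difference exceeds $0.034$, which is close to $\varepsilon_2\approx0.039$ for $u_{\min}=1/5$.

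The next lemma relates error to approximate representation; its proof is in Appendix A.1. The letter $c$ denotes constants that depend only on $p$, $u_{\min}$, and the order $m$ under discussion.

**Lemma 3.** *Let $\mathcal C$ be a weighted panel and $m\ge1$.*

*(a) $\operatorname{err}(\mathcal C)\le\varepsilon_m+cF^m\Delta_m(\mathcal C,\mathcal P)$.*

*(b) $\Delta_m(\mathcal C,\mathcal P)\le c\operatorname{err}(\mathcal C)$.*

*(c) For fixed $F$, $\operatorname{err}(\mathcal C)\to0$ as $\Delta_F(\mathcal C,\mathcal P)\to0$, uniformly over instances.*

**Objectives.** We study instances in which neither the pool nor the number of seats stands in the way of accuracy.

**Definition 4.** An instance is *$(m,\eta)$-good* if $k\ge d/\eta^2$ and the pool contains an $m$-representative panel of size $k$ with error at most $\eta$.

The case $m=0$ promises only that an accurate panel exists. We ask what error can be guaranteed in polynomial time as $\eta\to0$. We write $\bar m=\max\{m,2\}$.

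## 3 Attaining the Guarantee of Pairs

In this section, we obtain the guarantee of 2-representation without requiring 2-representation.

A vector of *selection probabilities* is a vector $\pi\in[0,1]^N$ with sum $k$. Let $\mathcal C_\pi$ be the weighted panel with weights $\pi_i/k$. Fairness requirements, such as a minimum probability for each volunteer, restrict $\pi$ to a polytope $K$.

**Theorem 5.** *Let $K$ be a nonempty polytope of selection probabilities, given by rational linear inequalities. A randomized polynomial-time algorithm draws a panel $\mathcal C$ of size $k$ with selection probabilities in $K$ such that, with probability at least $1-e^{-d}$,*
$$\Delta_2(\mathcal C,\mathcal P)\le8\min_{\pi\in K}\Delta_2(\mathcal C_\pi,\mathcal P)+4\sqrt{d/k},\tag{2}$$
*and consequently*
$$\operatorname{err}(\mathcal C)\le\varepsilon_2+cF^2\Big(\min_{\pi\in K}\operatorname{err}(\mathcal C_\pi)+\sqrt{d/k}\Big).$$
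*The algorithm uses only the pool, $K$, and the population's 2-way marginals. It does not depend on $p$ or $u_{\min}$.*

The idea is that welfare does not require each cell of a table of pairwise shares to be correct. It suffices that the errors nearly cancel on every rectangle of the table. There are exponentially many rectangles, but Grothendieck's inequality lets a semidefinite program control all of them up to a constant factor.

**Corollary 6.** *For every $m\ge0$, a randomized polynomial-time algorithm returns, on every $(m,\eta)$-good instance and with probability at least $1-e^{-d}$, a panel $\mathcal C$ of size $k$ with*
$$\Delta_{\bar m}(\mathcal C,\mathcal P)\le c\eta\qquad\text{and}\qquad\operatorname{err}(\mathcal C)\le\varepsilon_{\bar m}+cF^{\bar m}\eta .$$

Theorem 5 also applies to random pools of linear size, with no knowledge of who is likely to volunteer.

**Corollary 7.** *Suppose that the volunteers' types are drawn independently from an unknown distribution $\mathcal Q$ on the population's types, where $\mathcal P\le\kappa\mathcal Q$. If $|N|\ge2\kappa k$ and $k\ge d$, then the algorithm of Theorem 5, without fairness constraints, has error at most $\varepsilon_2+cF^2\sqrt{d/k}$ with probability at least $1-3e^{-d/4}$.*

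By comparison, if the population is uniform over all types and each feature has $d/F$ values, a 2-representative panel needs at least $(d/F)^2$ seats. The proofs for this section are in Appendix A.2.

## 4 The Limit of Efficient Selection

We now state our main theorem, which shows that the constant $\varepsilon_{\bar m}$ in Corollary 6 is optimal for every $m$. It uses the Unique Games Theorem, stated as Theorem 13 below. That result appears in a recent preprint [15], and it can also be read as a hypothesis.

**Theorem 8.** *Assume the Unique Games Theorem and $\mathrm{NP}\ne\mathrm{RP}$. For every $m\ge0$ and $\gamma\in(0,1)$, there is a number of features $F$ such that the following holds for every $\eta>0$. No randomized polynomial-time algorithm returns, on every $(m,\eta)$-good instance with $F$ features and with probability at least $\gamma$, a weighted panel $\mathcal C$ with*
$$\operatorname{err}(\mathcal C)\le\varepsilon_{\bar m}-\gamma .$$

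The proof has four steps.

First, we realize the gap $\varepsilon_{\bar m}$, up to a small loss, by two distributions $\mu,\nu$ on $\{0,1\}^F$ with the same $\bar m$-way marginals, as in Example 2.

Second, we encode $t$ Boolean formulas in one instance. An individual is generated from an array with a row for each feature and a block of columns for each formula. For almost all of the population, every column follows $\mu$. The pool has $t$ groups. In group $j$, block $j$ follows $\mu$ and the other blocks follow $\nu$. Every group is thus $\bar m$-representative. The rows are scrambled according to unique games, so that an alternative can tell $\mu$ from $\nu$ in a block only if the corresponding formula is satisfiable. If formula $j$ is the only satisfiable one, group $j$ is a nearly perfect panel.

Third, we show that the other groups cannot substitute for group $j$. A solution to formula $j$ gives a family of alternatives, all with low population welfare, that *every* volunteer outside group $j$ values highly on average. Arbitrary weights could exploit even a few exceptional volunteers, so we replace these individuals in a way that preserves representation exactly. Any weighted panel that beats $\varepsilon_{\bar m}-\gamma$ must then put noticeable weight on group $j$.

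Fourth, only a few groups can receive noticeable weight. A successful algorithm therefore tells us which of the $t$ formulas can safely be discarded, and this suffices to solve 3SAT.

The construction is in Appendix A.3, and the proof is completed in Appendix A.4.

## 5 Criteria Other than Welfare

An organizer may also care about how the panel votes, or about other statistics of its opinions. We next characterize which disagreements with the population can be efficiently excluded.

**Definition 9.** Let $\Omega$ be a finite set. A *pattern* is a pair $(\mu,\nu)$ of distributions on $\Omega^F$. A *coarsening* $\sigma$ consists of maps $\sigma_f:V_f\to\Omega$, applied to types coordinatewise. A panel $\mathcal C$ *exhibits* the pattern up to $\eta$ if some coarsening satisfies
$$\mathrm{TV}(\sigma\mathcal P,\mu)\le\eta\qquad\text{and}\qquad\mathrm{TV}(\sigma\mathcal C,\nu)\le\eta .$$
The pattern is *$m$-avoidable* if, for some $\eta>0$, a randomized polynomial-time algorithm does the following on every $(m,\eta)$-good instance with $F$ features: with probability at least $2/3$, it returns a panel of size $k$ that does not exhibit the pattern up to $\eta$.

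A coarsening describes an issue by sorting the values of each feature according to how they are affected. A pattern describes how the population and the panel divide on that issue.

**Theorem 10.** *Assume the Unique Games Theorem and $\mathrm{NP}\ne\mathrm{RP}$. A pattern $(\mu,\nu)$ is $m$-avoidable if and only if $\mu$ and $\nu$ have different $\bar m$-way marginals.*

The proof is in Appendix A.5.

**Example 11** (Example 2 continued)**.** The pattern of Example 2 is not 2-avoidable. By (1), efficient algorithms therefore cannot guarantee a size-$k$ panel with Nash welfare error at most $0.034$ on $(2,\eta)$-good instances, for any $\eta>0$, even with only three features and $u_{\min}=1/5$.

The same pattern has a consequence for voting. Compare the alternative of Example 2 with one that gives everyone utility $3/5$. The former is preferred by exactly the types with at least two ones. Thus efficient selection cannot exclude a proposal that about 75% of the population supports and about 75% of the panel opposes.

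## 6 Discussion

We close with two comments on the scope of these results.

**When does the hardness apply?** Theorem 8 concerns worst-case pools and a growing number of feature values. For small $d$, one can minimize $\Delta_F$ by a linear program with constraints for all $2^d$ boxes, and Lemma 3 justifies doing so. For random pools, we prove only the upper bound of Corollary 7. On the other hand, features with many values are not essential if $F$ may grow. Replacing each value by a binary indicator preserves $m$-representation and the set of utility functions, so the hardness carries over to binary features.

**What if the pool has no excellent panel?** Theorem 5 still applies, with an additional loss proportional to the best error that the fairness constraints allow. We determine the exact threshold only as that error tends to zero. The full tradeoff remains open. Our results also leave out egalitarian welfare and the case $p\le0$, $u_{\min}=0$.

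# A Technical Appendices

## A.1 Proof of Lemma 3

**(a)** Fix an alternative $a$. The benefits of values that occur in the population lie in $[0,1]$, and we may set all other benefits to zero. For $j\le m$, the function $a(y)^j$ is a sum of $F^j$ terms of the form $\prod_{f\in S}b_f(y_f)$, with $|S|\le m$ and $0\le b_f\le1$. Thresholding each $b_f$ at an independent uniform point writes such a term as an average of indicators of boxes of order $m$. Thus the first $m$ moments of the utility distributions $\alpha$ under $\mathcal P$ and $\beta$ under $\mathcal C$ differ by at most $\zeta=F^m\Delta_m(\mathcal C,\mathcal P)$ each.

Fix $m+1$ distinct points of $[u_{\min},1]$. Inverting a Vandermonde matrix gives a signed measure $\xi_+-\xi_-$ on these points with the same moments of orders $0,\dots,m$ as $\alpha-\beta$. Its positive and negative parts have equal mass $\theta\le c\zeta$. The distributions
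$$\frac{\alpha+\xi_-}{1+\theta}\qquad\text{and}\qquad\frac{\beta+\xi_+}{1+\theta}$$
have the same first $m$ moments, and they are within total variation distance $\theta$ of $\alpha$ and $\beta$. By (1), $|W(\alpha)-W(\beta)|\le\varepsilon_m+2M\theta$.

**(b)** Let $B$ be a box that restricts the features in $S$, where $1\le|S|\le m$. Put $x_0=(1+u_{\min})/2$ and $h=(1-x_0)/|S|$. For each $T\subseteq S$, there is an alternative with utilities
$$a_T(y)=x_0+h\sum_{f\in T}\mathbf 1[y_f\in B_f].$$
We have
$$\sum_{T\subseteq S}(-1)^{|S\setminus T|}g(a_T(y))=\theta\cdot\mathbf 1[y\in B],$$
where $\theta$ is the $|S|$-th forward difference of $g$ at $x_0$ with step $h$. Since $p<1$, no derivative of $g$ vanishes on $(0,1]$, so $\theta\ne0$. Also,
$$|\mathbb E_{\mathcal C}\,g(a_T)-\mathbb E_{\mathcal P}\,g(a_T)|\le g'(x_0)\operatorname{err}(\mathcal C).$$
Therefore $|\mathcal C(B)-\mathcal P(B)|\le2^mg'(x_0)\operatorname{err}(\mathcal C)/|\theta|$.

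**(c)** Fix an alternative and an integer $n$. Group the values of each feature by $\lfloor n\,a(f,v)\rfloor$. This partitions the types into at most $(n+1)^F$ boxes, on each of which utility varies by at most $F/n$. If $\omega_g$ is the modulus of continuity of $g$ on $[u_{\min},1]$, then (1) gives
$$\operatorname{err}(\mathcal C)\le2\omega_g(F/n)+(n+1)^F\max|g|\cdot\Delta_F(\mathcal C,\mathcal P).$$
Choose $n$ large, and then let $\Delta_F\to0$. $\square$

## A.2 Proofs for Section 3

**Lemma 12.** *Given selection probabilities $\pi$, one can draw in polynomial time a panel $\mathcal C$ of size $k$ with these probabilities such that $\Delta_F(\mathcal C,\mathcal C_\pi)\le3\sqrt{d/k}$ with probability at least $1-e^{-d}$.*

*Proof.* Dependent rounding [19] selects exactly $k$ individuals with probabilities $\pi$, and the number $X$ selected from any fixed set satisfies the Chernoff bounds. Since $0\le X\le k$, these give $\Pr[|X-\mathbb EX|>x]\le2e^{-x^2/(3k)}$. Take $x=3\sqrt{dk}$. There are at most $2^d$ boxes, so the failure probability is at most $2^{d+1}e^{-3d}\le e^{-d}$. $\square$

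*Proof of Theorem 5.* For a real matrix $A$, let $\operatorname{cut}(A)$ be the largest absolute value of the sum of a submatrix. Let $\operatorname{sdp}(A)$ be the maximum of $\sum_{i,j}A_{ij}\langle x_i,x'_j\rangle$ over unit vectors $x_i,x'_j$. Grothendieck's inequality gives
$$\operatorname{cut}(A)\le\operatorname{sdp}(A)\le8\operatorname{cut}(A);$$
see [1].

Let $A^{ff'}(\pi)$ be the marginal of $\mathcal C_\pi-\mathcal P$ on features $f$ and $f'$. The function
$$\Psi(\pi)=\max_{f<f'}\operatorname{sdp}\big(A^{ff'}(\pi)\big)$$
is convex and Lipschitz, and it can be evaluated to any precision by semidefinite programming. It lies between $\Delta_2(\mathcal C_\pi,\mathcal P)$ and $8\Delta_2(\mathcal C_\pi,\mathcal P)$. Minimize it over $K$ to additive error $1/k$ by the ellipsoid method, and apply Lemma 12. Since $1/k\le\sqrt{d/k}$, this proves (2). The error bound follows from Lemma 3(a) and (b). $\square$

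*Proof of Corollary 6.* For $m\le2$, apply Theorem 5 with no fairness constraints. By Lemma 3(b), the promised panel has $\Delta_2\le c\eta$, so (2) gives the first bound. For $m\ge3$, the condition that $\mathcal C_\pi$ is $m$-representative is a feasible linear program of polynomial size. Solve it and apply Lemma 12. In both cases, Lemma 3(a) gives the second bound. $\square$

*Proof of Corollary 7.* For the analysis, mark each volunteer of type $y$ independently with probability $\mathcal P(y)/(\kappa\mathcal Q(y))$. The number of marked volunteers is binomial with mean at least $2k$, so it is at least $k$ except with probability $e^{-k/4}$. Given this event, the first $k$ marked volunteers are independent samples from $\mathcal P$. By the calculation in Lemma 12, they form a panel with $\Delta_F\le3\sqrt{d/k}$ except with probability $e^{-d}$. Now apply (2) and Lemma 3(a). $\square$

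## A.3 Hiding an accurate panel

### A.3.1 Unique games and elimination

A *game* over a finite abelian group $H$ has two disjoint sets of vertices, *centers* and *leaves*, and an explicit rational probability distribution on edges $e=(u,v,\tau)$. Here $u$ is a center, $v$ is a leaf, and $\tau\in H$. A labeling $L$ of the vertices by elements of $H$ *satisfies* $e$ if $L(u)=L(v)+\tau$. The *value* of the game is the largest probability with which a labeling satisfies a random edge.

**Theorem 13** (Unique Games Theorem [15])**.** *For every $\delta\in(0,1/2)$, there are a finite abelian group $H$ and a deterministic polynomial-time map from 3SAT formulas to games over $H$ such that satisfiable formulas give value at least $1-\delta$ and unsatisfiable formulas give value at most $\delta$.*

This is Khot's conjecture [8] with translation constraints, a form known to be equivalent to the general one [9]. We need the following strengthening, which uses an argument of Khot and Regev [10].

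**Lemma 14.** *In Theorem 13, one can require that a satisfiable formula gives a game with a labeling $L$ and a set of* bad *leaves such that*

- *$L$ satisfies every edge whose leaf is not bad, and*
- *a random edge has a bad leaf with probability at most $\delta$.*

*Proof.* Let $D=\lceil2/\delta\rceil$, and apply Theorem 13 with $\delta_0=\delta/(2D^2)$. Keep the centers. To draw a new edge, draw a leaf $v$ from its marginal distribution, independent edges $e_1,\dots,e_D$ conditioned on having leaf $v$, and a uniform index $i$. The new leaf is $(v,e_1,\dots,e_D)$, and the center and translation are those of $e_i$.

In the satisfiable case, give the new leaf the label of $v$, and call it bad if any of its $D$ edges is violated. This has probability at most $D\delta_0\le\delta$.

In the unsatisfiable case, fix labels for the centers. Each old edge $(u,v,\tau)$ suggests the label $L(u)-\tau$ for $v$. Two independent edges at a random $v$ suggest the same label with probability at most $\delta_0$, since otherwise the most likely suggestions would give value above $\delta_0$. If the $D$ suggestions are distinct, a label for the new leaf agrees with at most one. Hence the new value is at most $1/D+D^2\delta_0\le\delta$. $\square$

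We call the two kinds of games *yes-games* and *no-games*. A random labeling satisfies an edge with probability $1/|H|$, so $|H|\ge1/\delta$.

**Lemma 15.** *Let $b,\gamma>0$ and $t\ge\max\{2,2b/\gamma\}$ be constants. Suppose that a randomized polynomial-time procedure maps any $t$ 3SAT formulas to a set $J\subseteq[t]$ of size at most $b$. Suppose also that, whenever exactly one formula is satisfiable, its index lies in $J$ with probability at least $\gamma$. Then $\mathrm{NP}=\mathrm{RP}$.*

*Proof.* Given a formula, maintain a list of its restrictions, starting with the formula itself. For each variable in turn, replace each member of the list by its two restrictions on that variable. Then, while the list has at least $t$ members, take $t$ of them, run the procedure polynomially many times, and delete the one whose index appears least often.

The deleted index appears in at most a $b/t\le\gamma/2$ fraction of the runs. If exactly one of the $t$ formulas is satisfiable, it is therefore deleted with exponentially small probability. In every other case, a deletion cannot remove the last satisfiable member of the list.

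The list always has fewer than $2t$ members. At the end, accept if one of the remaining complete assignments satisfies the formula. This decides 3SAT in polynomial time with one-sided error. $\square$

When we use a selection algorithm in Lemma 15, we stop it at its time bound and set $J=\emptyset$ if its output is invalid. Its behavior on instances that are not good is then irrelevant.

### A.3.2 The construction

Fix $m\ge2$, an integer $t$, and distributions $\mu,\nu$ on $\Omega^F$ with the same $m$-way marginals. We assume that both have full support and rational probabilities. Any pair with the same $m$-way marginals can be approximated by such a pair: mix both with a little of the uniform distribution, and use the density of rational points in a rational affine subspace.

Given $t$ formulas, let $\mathcal G_1,\dots,\mathcal G_t$ be the games from Lemma 14. The constant $\delta$ is chosen last. Below, $o(1)$ denotes a quantity that tends to zero with $\delta$, uniformly over $H$ and the games, when all other parameters are fixed.

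**Fans.** A *product edge* $e=(e^1,\dots,e^t)$ consists of an independent edge from each game. It has a center $u=(u^1,\dots,u^t)$, a leaf $v=(v^1,\dots,v^t)$, and translations $\tau^1,\dots,\tau^t$. To draw a *fan*, draw $u$ from its marginal distribution, and then draw $F$ product edges $e_1,\dots,e_F$ independently, conditioned on having center $u$.

There are polynomially many fans. We can therefore replace their distribution by the uniform distribution on a polynomial-size multiset of fans from its support, at a cost of at most $\delta$ in total variation.

**Types.** Let $\Lambda=[t]\times H$, and call $\{j\}\times H$ *block $j$*. For $x\in\Omega^\Lambda$ and a product edge $e$, define
$$x^e(j,h)=x(j,h+\tau^j).$$
A *record* consists of a fan and an array $z$ with rows $z_1,\dots,z_F\in\Omega^\Lambda$ and columns $z(j,h)\in\Omega^F$. The type of this record is given by
$$y_f=\big(v(e_f),\,z_f^{\,e_f}\big).$$
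Thus the values of each feature are pairs $(v,x)$, where $v$ is a product leaf and $x\in\Omega^\Lambda$.

Suppose that a labeling $L$ of $\mathcal G_j$ satisfies $e_f^j$, and write $y_f=(v,x)$. Then, for every $s\in H$,
$$x\big(j,L(v^j)+s\big)=z_f\big(j,L(u^j)+s\big).\tag{3}$$

**Groups.** For $i\in\{0,1,\dots,t\}$, draw a record as follows. Draw a fan and, independently, draw all columns independently.

- For $i=0$, every column follows $\mu$.
- For $i\ge1$, the columns of block $i$ follow $\mu$, and all other columns follow $\nu$.

Let *group* $N_i$ be a multiset of individuals whose records have exactly this distribution, and let $\mathcal C_i$ be its distribution of types. Since $|\Lambda|$ is constant and $\mu,\nu$ are rational, we can give all groups the same polynomial size.

Conditioned on the fan, any $m$ features depend on only $m$ rows, and the joint law of these rows does not depend on $i$. So all groups have the same $m$-way marginals.

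**The instance.** The pool is the disjoint union of $N_1,\dots,N_t$, and $k$ is the size of one group. The population consists of the pool and $\lceil t/\delta\rceil$ copies of $N_0$. By replicating all individuals equally, we ensure that $k\ge d/\eta^2$.

The instance can be built in polynomial time. Each of $N_1,\dots,N_t$ is an $m$-representative panel, and $\mathrm{TV}(\mathcal P,\mathcal C_0)\le\delta$.

### A.3.3 Accuracy of the hidden panel

We first prove the form of the invariance principle [11, 12] that we need.

Let $\mu_f$ be the common $f$-th marginal of $\mu$ and $\nu$. Consider the operation that keeps each coordinate $f$ with probability $\rho$ and otherwise resamples it from $\mu_f$, independently across coordinates. As a linear map on measures, it is invertible for $\rho>0$, commutes with taking marginals, and tends to the identity as $\rho\to1$. Because $\mu$ and $\nu$ have full support, we can fix $\rho\in(0,1)$ such that they are the images of probability distributions $\mu'$ and $\nu'$. These have the same 2-way marginals, and their 1-way marginals are the $\mu_f$.

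For row $f$, we work in $L^2(\Omega^\Lambda,\mu_f^{\otimes\Lambda})$. Let $T_\rho$ be the noise operator, let $E_\lambda$ average over coordinate $\lambda$, and let $D_\lambda=\mathrm{Id}-E_\lambda$. Define
$$I_\lambda(\psi)=(1-\rho)\,\|T_{\sqrt\rho}D_\lambda\psi\|_2^2 .$$
This is convex in $\psi$. If $0\le\psi\le1$, the orthogonal decomposition $\psi=\sum_{S\subseteq\Lambda}\psi_S$ gives
$$\sum_\lambda I_\lambda(\psi)=(1-\rho)\sum_S|S|\rho^{|S|}\|\psi_S\|_2^2\le1.\tag{4}$$

The general hypercontractivity theorem [13, Chapter 10] states that $\|T_r\psi\|_q\le\|\psi\|_2$ for $q>2$ and $0\le r\le(q-1)^{-1/2}\theta^{1/2-1/q}$, where $\theta$ is the smallest probability in the base space. We can thus fix $q\in(2,3]$, independent of $\Lambda$, such that $\|T_{\sqrt\rho}\psi\|_q\le\|\psi\|_2$ for every row.

**Lemma 16.** *Let $\psi_1,\dots,\psi_F:\Omega^\Lambda\to[0,1]$ and $\Lambda'\subseteq\Lambda$, and let $z$ have independent columns with law $\mu$. Changing the law of the columns in $\Lambda'$ to $\nu$ changes $\mathbb E\prod_f\psi_f(z_f)$ by at most*
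$$\frac{2^{F+1}}{(1-\rho)^{q/2}}\sum_f\sum_{\lambda\in\Lambda'}I_\lambda(\psi_f)^{q/2}.$$

*Proof.* Both expectations are unchanged if we replace $\mu,\nu,\psi_f$ by $\mu',\nu',T_\rho\psi_f$. Switch the columns in $\Lambda'$ from $\mu'$ to $\nu'$ one at a time. When switching column $\lambda$, expand
$$\prod_f\big(E_\lambda T_\rho\psi_f+D_\lambda T_\rho\psi_f\big)$$
into $2^F$ terms.

Given the other columns, a term with at most two $D_\lambda$ factors depends on at most two entries of column $\lambda$. Its expectation therefore does not change.

All factors have absolute value at most one, so every remaining term is bounded in absolute value by
$$\max_f|D_\lambda T_\rho\psi_f|^3\le\sum_f|D_\lambda T_\rho\psi_f|^q.$$
Both before and after the switch, row $f$ has law $\mu_f^{\otimes\Lambda}$. Hence
$$\mathbb E|D_\lambda T_\rho\psi_f|^q\le\|T_{\sqrt\rho}D_\lambda\psi_f\|_2^q=\Big(\frac{I_\lambda(\psi_f)}{1-\rho}\Big)^{q/2}.$$
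Summing over terms and columns proves the lemma. $\square$

**Lemma 17.** *If $\mathcal G_i$ is a no-game for every $i\ne j$, then $\Delta_F(\mathcal C_j,\mathcal C_0)=o(1)$.*

*Proof.* At a cost of $2\delta$, we may use the original distribution of fans. Fix a box $B$, and define
$$\psi_{f,v}(x)=\mathbf 1[(v,x)\in B_f],\qquad\bar\psi_{f,u}(x)=\mathbb E_{e\mid u}\,\psi_{f,v(e)}(x^e).$$
The edges of a fan are independent given its center. So in each group, the probability of $B$ is $\mathbb E_u\mathbb E_z\prod_f\bar\psi_{f,u}(z_f)$.

Fix $f$ and $i\ne j$. By convexity,
$$I_{(i,h)}(\bar\psi_{f,u})\le\mathbb E_{e\mid u}\,I_{(i,h-\tau^i)}(\psi_{f,v}).$$
Therefore
$$\mathbb E_u\sum_hI_{(i,h)}(\bar\psi_{f,u})^2\le\mathbb E_e\sum_hI_{(i,h)}(\bar\psi_{f,u})\,I_{(i,h-\tau^i)}(\psi_{f,v}).\tag{5}$$

Condition on all components of $e$ except $e^i$. Then $u$ is determined by $u^i$, and $v$ by $v^i$. By (4), we can label the vertices of $\mathcal G_i$ independently so that $u^i$ receives $h$ with probability at least $I_{(i,h)}(\bar\psi_{f,u})$, and $v^i$ receives $h$ with probability at least $I_{(i,h)}(\psi_{f,v})$. The sum on the right of (5) is at most the probability that this labeling satisfies $e^i$. Since $\mathcal G_i$ is a no-game, (5) is at most $\delta$.

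For $x\in[0,1]$, considering separately $x\le\sqrt\delta$ and $x>\sqrt\delta$ shows that
$$x^{q/2}\le\delta^{(q-2)/4}x+\delta^{-1/2}x^2.$$
Together with (4) and (5), this gives
$$\mathbb E_u\sum_hI_{(i,h)}(\bar\psi_{f,u})^{q/2}\le\delta^{(q-2)/4}+\delta^{1/2}.$$
Apply Lemma 16 for each $u$, with $\Lambda'$ the union of the blocks other than $j$, and average over $u$. The resulting bound on $|\mathcal C_j(B)-\mathcal C_0(B)|$ is $o(1)$, uniformly in $B$. $\square$

By Lemmas 17 and 3(c), for sufficiently small $\delta$, the instance is $(m,\eta)$-good whenever exactly one formula is satisfiable.

## A.4 Proof of Theorem 8

A $(2,\eta)$-good instance is also $(0,\eta)$-good and $(1,\eta)$-good, so we may assume $m\ge2$. Put $\gamma'=\gamma/4$.

**Choosing the distributions.** Take $\alpha,\beta$ with the same first $m$ moments and $W(\beta)-W(\alpha)>\varepsilon_m-\gamma'$. Let $\Omega=\{0,1\}$. To sample from $\mu$, draw $x\sim\alpha$ and then draw $F$ independent bits with mean $(x-u_{\min})/(1-u_{\min})$. Define $\nu$ in the same way from $\beta$. Given $x$, the probability of any outcome on at most $m$ bits is a polynomial in $x$ of degree at most $m$. So $\mu$ and $\nu$ have the same $m$-way marginals.

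For $\omega\in\{0,1\}^F$, define the coordinatewise increasing function
$$\phi(\omega)=g\Big(u_{\min}+\frac{1-u_{\min}}F\sum_f\omega_f\Big).$$
By the law of large numbers, $\mathbb E_\mu\phi\to\mathbb E_\alpha g$ and $\mathbb E_\nu\phi\to\mathbb E_\beta g$ as $F\to\infty$. Fix $F>m$ so large that
$$g^{-1}(\mathbb E_\nu\phi)-g^{-1}(\mathbb E_\mu\phi)>\varepsilon_m-\gamma'\tag{6}$$
and
$$\phi(\omega)\ge g(1)-\gamma'\quad\text{whenever }\omega\text{ has at most }m\text{ zeros}.\tag{7}$$
Perturb $\mu$ and $\nu$ as in Appendix A.3.2, preserving (6). None of these choices depends on $\eta$.

Now fix $\eta>0$, and suppose that an algorithm as in the theorem exists. Let $b=M/\gamma'$, and fix $t\ge\max\{2,2b/\gamma\}$. Given $t$ formulas, construct the groups $N_0,\dots,N_t$.

**Replacing exceptional volunteers.** Call a member of $N_i$, where $i\ge1$, *typical* if its array satisfies
$$\frac1{|H|}\sum_{h\in H}\phi(z(j,h))\ge\mathbb E_\nu\phi-\gamma'\qquad\text{for all }j\in[t]\setminus\{i\}.\tag{8}$$
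Let $A_i$ be the multiset of the other members, and let $A_0=\emptyset$. By Chebyshev's inequality and $|H|\ge1/\delta$,
$$|A_i|/|N_i|\le tM^2\delta/\gamma'^2=o(1).$$

Add a new value $\bot$ to each feature. For a type $y$ and $T\subseteq[F]$, let $y_T$ agree with $y$ on $T$ and equal $\bot$ elsewhere. Writing $\langle\cdot\rangle$ for a unit point mass, we have
$$\langle y\rangle=\bigotimes_f\Big(\langle\bot\rangle+\big(\langle y_f\rangle-\langle\bot\rangle\big)\Big)=\sum_{S\subseteq[F]}\ \sum_{T\subseteq S}(-1)^{|S\setminus T|}\langle y_T\rangle .$$
If $|S|>m$, the inner sum has zero $m$-way marginals. Indeed, any such marginal sums out some $f\in S$, and the factor $\langle y_f\rangle-\langle\bot\rangle$ has total mass zero.

Drop these terms and sum over $y\in A_i$. Separating positive and negative terms gives multisets $A_i^+$ and $A_i^-$ with three properties:

- The signed multiset $A_i^+-A_i^-$ has the same total count and the same $m$-way counts as $A_i$.
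- Together, $A_i^+$ and $A_i^-$ have at most $3^F|A_i|$ members.
- Each member has value $\bot$ in all but at most $m$ features.

For $i=0,\dots,t$, define the multiset
$$N_i'=N_i-A_i+A_i^++\sum_{i'\ne i}A_{i'}^- .$$
It has the same size and $m$-way counts as $N_i+\sum_{i'}A_{i'}^-$, and these do not depend on $i$. Its distribution is within $o(1)$ of $\mathcal C_i$ in total variation.

Build the instance from $N_0',\dots,N_t'$ in place of $N_0,\dots,N_t$. Each of $N_1',\dots,N_t'$ is an $m$-representative panel, and $\mathrm{TV}(\mathcal P,\mathcal C_0)=o(1)$.

Suppose from now on that formula $j$ is the only satisfiable one. By Lemmas 17 and 3(c), the panel $N_j'$ has error $o(1)$. Thus the instance is $(m,\eta)$-good for sufficiently small $\delta$.

**Every accurate weighting uses group $j$.** Take the labeling $L$ and the bad leaves of $\mathcal G_j$ from Lemma 14. For $s\in H$, define a coarsening $\sigma^s$ by $\sigma_f^s(\bot)=1$ and
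$$\sigma_f^s(v,x)=\begin{cases}1&\text{if }v^j\text{ is bad},\\ x\big(j,L(v^j)+s\big)&\text{otherwise.}\end{cases}$$
Let $a^s$ have benefits $a^s(f,\cdot)=\big(u_{\min}+(1-u_{\min})\sigma^s_f(\cdot)\big)/F$. Every type then has utility in $[u_{\min},1]$, and $g(a^s(y))=\phi(\sigma^s(y))$.

By (3), the type $y$ of any record satisfies
$$\sigma^s(y)\ge z\big(j,L(u^j)+s\big)\tag{9}$$
coordinatewise. Equality holds unless the fan has a bad leaf in component $j$, which happens for at most an $(F+1)\delta$ fraction of the fans. In $N_0$, the right side of (9) has law $\mu$. Hence, for every $s$,
$$\mathbb E_{\mathcal P}\,g(a^s)\le\mathbb E_\mu\phi+o(1).\tag{10}$$

Now let $s$ be uniform in $H$. Every volunteer $y$ outside $N_j'$ satisfies
$$\mathbb E_s\,g(a^s(y))\ge\mathbb E_\nu\phi-\gamma'.$$
For a typical volunteer, this follows from (8), (9), and the fact that $L(u^j)+s$ is uniform in $H$. For an added volunteer, it follows from (7). For volunteers in $N_j'$, we use the trivial lower bound $\mathbb E_\nu\phi-M$.

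Let $\mathcal C$ be any weighted panel that puts weight at most $\gamma'/M$ on $N'_j$. Averaging the preceding bounds shows that, for some $s$,
$$\mathbb E_{\mathcal C}\,g(a^s)\ge\mathbb E_\nu\phi-2\gamma'.$$
Since $g^{-1}$ is increasing and 1-Lipschitz, (6) and (10) imply
$$W_{\mathcal C}(a^s)-W_{\mathcal P}(a^s)>\varepsilon_m-3\gamma'-o(1)>\varepsilon_m-\gamma$$
for sufficiently small $\delta$.

**Conclusion.** Run the supposed algorithm on the instance, and let $J$ contain the indices of the groups that receive weight greater than $\gamma'/M$. Always $|J|\le b$. If formula $j$ is the only satisfiable one, the instance is good, so the output has error at most $\varepsilon_m-\gamma$ with probability at least $\gamma$. In that event, $j\in J$. Lemma 15 now gives $\mathrm{NP}=\mathrm{RP}$. $\square$

## A.5 Proof of Theorem 10

Suppose first that $\mu$ and $\nu$ differ by $\zeta>0$ on some outcome of at most $\bar m$ coordinates. The preimage of that outcome under any coarsening is a box of order $\bar m$. A panel that exhibits the pattern up to $\eta$ thus has $\Delta_{\bar m}(\mathcal C,\mathcal P)\ge\zeta-2\eta$. For sufficiently small $\eta$, Corollary 6 excludes this with probability at least $1-e^{-d}\ge2/3$.

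Conversely, suppose that the $\bar m$-way marginals agree and that an algorithm avoids the pattern with parameter $\eta$. Perturb each distribution by at most $\eta/2$ in total variation, as in Appendix A.3.2, and keep the names $\mu,\nu$. A successful output does not exhibit the perturbed pattern up to $\eta/2$.

Let $b=4/\eta$ and $t\ge\max\{2,3b\}$. Given $t$ formulas, build the instance of Appendix A.3.2 with $\bar m$ in place of $m$. Suppose that formula $j$ is the only satisfiable one, so that the instance is good for small $\delta$. We claim that every size-$k$ panel $\mathcal C$ with at most an $\eta/4$ fraction of its members in $N_j$ exhibits $(\mu,\nu)$ up to $\eta/2$.

Let $L$ be the labeling of $\mathcal G_j$ from Lemma 14, and define
$$\sigma_f^s(v,x)=x\big(j,L(v^j)+s\big).$$
By (3), we have $\sigma^s(y)=z(j,L(u^j)+s)$ for all but an $(F+1)\delta$ fraction of each group. Since the pool has $tk$ members, this also holds for all but a $t(F+1)\delta$ fraction of the panel. Applying it to $N_0$ shows that $\mathrm{TV}(\sigma^s\mathcal P,\mu)=o(1)$ for every $s$.

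For each record, let $\chi_i\in[0,1]$ be the fraction of the members of $N_i$ with that record who are selected. Then $w_i=\mathbb E_{N_i}\chi_i$ is the share of the panel that comes from $N_i$.

Fix $i\in[t]\setminus\{j\}$, a fan, and $\omega\in\Omega^F$. Conditioned on the fan, the functions
$$\xi_{h,\omega}=\mathbf 1[z(j,h)=\omega]-\nu(\omega),\qquad h\in H,$$
are orthogonal in group $i$ and have norm at most one. Bessel's inequality gives $\sum_h\mathbb E[\chi_i\xi_{h,\omega}\mid\text{fan}]^2\le1$. So, for uniform $s$,
$$\mathbb E_s\,\Big|\mathbb E\big[\chi_i\,\xi_{L(u^j)+s,\,\omega}\,\big|\,\text{fan}\big]\Big|\le|H|^{-1/2}\le\sqrt\delta .$$
Average over fans and sum over $i$ and $\omega$. It follows that some $s$ satisfies
$$\sum_{i\in[t]\setminus\{j\}}\ \sum_\omega\Big|\mathbb E_{N_i}\big[\chi_i\mathbf 1[z(j,L(u^j)+s)=\omega]\big]-w_i\nu(\omega)\Big|\le t|\Omega|^F\sqrt\delta .$$
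For this $s$,
$$\mathrm{TV}(\sigma^s\mathcal C,\nu)\le w_j+t|\Omega|^F\sqrt\delta+t(F+1)\delta\le\eta/4+o(1).$$
This proves the claim for sufficiently small $\delta$.

Finally, run the algorithm and output $J=\{i:w_i>\eta/4\}$. This set has size at most $b$, and by the claim it contains $j$ with probability at least $2/3$. Lemma 15, with $\gamma=2/3$, gives $\mathrm{NP}=\mathrm{RP}$. $\square$
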